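\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myLemma}{Lemma}
\newtheorem{myObs}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{A Short Proof of the Inapproximability of Welfare Maximization in Multi-Requester Mobile Crowd Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-requester mobile crowd sensing (MCS) system, a platform hires workers and serves those requesters whose tasks can then be completed with enough accuracy. Jin, Su, and Nahrstedt proved that maximizing social welfare in this setting is NP-hard and, unless $\mathrm{P}=\mathrm{NP}$, cannot be approximated in polynomial time within any factor. Their proof rests on the PCP theorem and on a reduction with four families of tasks and three scales of bids. We prove the same theorem from the ordinary NP-completeness of Independent Set, using \textit{one counting identity}. The reduction produces instances in which all workers are perfectly reliable, every requester bids $1$, and the optimal welfare is $0$ or $1$. A separate short reduction shows that the theorem also holds when every worker offers two tasks and every task needs three workers out of at most four.
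\end{abstract}

\section{Introduction}

Mobile crowd sensing (MCS) platforms obtain data from workers who carry sensing devices, and deliver it to requesters who pay for it. A single worker may serve several requesters, while a single requester may need several workers before the aggregated answer is trustworthy. The platform therefore has to choose the winners on both sides of the market together.

Jin, Su, and Nahrstedt \cite{JSN17} formulated this choice as an integer program, the \textit{MELON-SWM problem}, when designing their CENTURION framework. Their main hardness result \cite[Theorem 4]{JSN17} says that the problem is NP-hard and has no efficient approximation algorithm for any factor, unless $\mathrm{P}=\mathrm{NP}$. This is the reason why their auction aims only at non-negative welfare. The proof starts from a gap version of 3SAT(5), whose hardness comes from the PCP theorem \cite{ALMSS98}. It creates seven workers per clause and four families of tasks, and uses three widely separated scales of bids to force profitable solutions to encode almost satisfying assignments.

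No gap is needed in the source problem, because welfare is a \textit{difference} and a gap can be produced by cancellation. Let the vertices of a graph be workers who bid their degrees, and let the edges be tasks worth $1$. An independent set then breaks even, and every other set loses at least $1$. One further task, worth $1$ and needing $k$ workers, makes a profit possible exactly when there is an independent set of size $k$. This paper makes the following contributions.
\begin{itemize}
\item We turn the preceding paragraph into a complete proof of the hardness theorem of \cite{JSN17} (Theorems \ref{theo:welfare} and \ref{theo:main}). The only outside fact it uses is the NP-completeness of Independent Set.
\item The instances in \cite{JSN17} have the additional feature that the accuracy thresholds, the number of tasks per worker, and the number of workers per task are bounded by constants. We recover this feature, with all workers bidding alike and all requesters bidding alike, from the NP-completeness of Cubic Subgraph (Theorem \ref{theo:uniform}). The main proof does not depend on this supplement.
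\end{itemize}

Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} defines the problem. The proofs are in Section \ref{sec:hardness}, and Section \ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

Objectives of the form ``value minus cost'' are known to resist approximation in several markets. Feigenbaum, Papadimitriou, and Shenker \cite{FPS01} rule out every constant factor for the welfare of multicast transmission. Babaioff, Briest, and Krysta \cite{BBK08} prove that surplus is inapproximable in combinatorial exchanges, even with free disposal and bundles of size at most three. Our instances are exchanges of a special kind, in which each buyer wants copies of a single good that no other buyer wants, so hardness for general exchanges does not by itself settle them. The last step of our proof, which passes from ``zero versus positive'' to ``any factor,'' is standard and is the same as in \cite{JSN17}.

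The closest construction to ours is the encoding of Independent Set in maximum facility location, where vertices are facilities priced according to their degrees and edges are clients of unit value. This idea is not ours; we recall it from the work of Feige, Immorlica, Mirrokni, and Nazerzadeh \cite{FIMN09}. It does not give hardness for every factor on its own. When each client needs only one facility, a profitable solution exists only if some single facility is profitable, and this is easy to test. What we add is to price the vertices so that independent sets exactly break even, and to put the entire profit into one task with threshold $k$.

Hardness in related MCS models has also been derived from the knapsack problem \cite{ZGCLW17}. That route is available here, since MELON-SWM with one requester is a covering knapsack problem. However, it relies on high-precision numbers and unequal reliabilities, and so yields only weak NP-hardness. Like the proof in \cite{JSN17}, ours needs only equally reliable workers and polynomially bounded bids.

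\section{Preliminaries}\label{sec:prelim}

\subsection{System Overview}
We use the model and notation of \cite{JSN17}. There is a set $\mathcal{W}$ of workers and a set $\mathcal{T}$ of tasks, with one requester per task. The requester of $\tau_j$ bids $a_j\geq 0$ for its execution. Worker $w_i$ offers to execute all tasks in a set $\Gamma_i\subseteq\mathcal{T}$ for a total price $b_i\geq 0$. She labels $\tau_j$ correctly with probability $\theta_{i,j}$, and the error probability tolerated on $\tau_j$ is $\beta_j\in(0,1)$. These parameters enter the problem through the \textit{qualities} and \textit{thresholds}
\[
q_{i,j}=(2\theta_{i,j}-1)^2,\qquad Q_j=2\ln(1/\beta_j).
\]

\subsection{Mathematical Formulation}
\begin{myDef}[MELON-SWM Problem]
Choose $x_i,y_j\in\{0,1\}$, for $w_i\in\mathcal{W}$ and $\tau_j\in\mathcal{T}$, so as to
\begin{align}
\text{maximize}\quad&\sum_{j}a_jy_j-\sum_{i}b_ix_i\label{eq:obj}\\
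\text{subject to}\quad&\sum_{i:\tau_j\in\Gamma_i}q_{i,j}x_i\geq Q_jy_j,\quad\forall\tau_j\in\mathcal{T}.\label{eq:con}
\end{align}
\end{myDef}

A solution \textit{selects} $w_i$ if $x_i=1$ and \textit{covers} $\tau_j$ if $y_j=1$. The value of (\ref{eq:obj}) is its \textit{social welfare}, and $\OPT$ denotes the maximum. The empty solution shows that $\OPT\geq 0$.

\begin{myDef}[$\phi$-Approximation]
A $\phi$-approximation algorithm returns a feasible solution with social welfare at least $\OPT/\phi$. The factor $\phi\geq 1$ may be any finite function of the instance.
\end{myDef}

In all our instances $\theta_{i,j}=1$, and hence $q_{i,j}=1$. Constraint (\ref{eq:con}) then says that $\tau_j$ can be covered exactly when at least $Q_j$ selected workers offer it. As in \cite{JSN17}, we specify integer thresholds $Q_j$ directly. By the following observation, proved in the appendix, nothing changes if the input must list rational $\beta_j$'s instead.

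\begin{myObs}\label{obs:encoding}
If all qualities equal $1$, an integer threshold $Q\geq 1$ can be replaced, without changing the feasible solutions, by a rational error tolerance computable in time polynomial in $Q$.
\end{myObs}

\section{Hardness Proof}\label{sec:hardness}

\subsection{Reduction from Independent Set}
\begin{myDef}[Independent Set Problem]
The input is a simple graph $G=(V,E)$ and an integer $k$ with $1\leq k\leq|V|$. It is a Yes-Instance if some set of at least $k$ vertices contains no edge, and a No-Instance otherwise.
\end{myDef}

\begin{myLemma}[\cite{Karp72,GJ79}]\label{lem:is}
The Independent Set problem is NP-complete.
\end{myLemma}

Given $(G,k)$, we build in polynomial time the following MELON-SWM instance $\mathcal{I}(G,k)$, in which all qualities and all requesters' bids equal $1$.
\begin{itemize}
\item \textbf{Tasks.} Each edge $e$ gives a task $\tau_e$ with threshold $1$. There is one more task $\tau^*$, with threshold $k$.
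\item \textbf{Workers.} Each vertex $v$ gives a worker who bids $\deg(v)$ and offers $\tau^*$ together with all $\tau_e$ such that $v\in e$.
\end{itemize}

\begin{myTheo}\label{theo:welfare}
The instance $\mathcal{I}(G,k)$ has $\OPT=1$ if $(G,k)$ is a Yes-Instance, and $\OPT=0$ otherwise.
\end{myTheo}
\begin{proof}
Select the workers of a set $S\subseteq V$, and let $e(S)$ be the number of edges with both ends in $S$. The tasks that can be covered are those of the edges meeting $S$, and also $\tau^*$ if $|S|\geq k$. It is best to cover all of them. The cost $\sum_{v\in S}\deg(v)$ counts each edge meeting $S$ once, and each edge inside $S$ a second time. Hence the best social welfare attainable with $S$ is
\begin{equation}\label{eq:identity}
\mathbf{1}\big[\,|S|\geq k\,\big]-e(S),
\end{equation}
where $\mathbf{1}[\cdot]$ is the indicator of a condition. This equals $1$ if $S$ is an independent set of size at least $k$, and is at most $0$ otherwise. For $S=\emptyset$ it equals $0$.
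\end{proof}

The hardness theorem of \cite{JSN17} follows.

\begin{myTheo}\label{theo:main}
The MELON-SWM problem is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, it has no polynomial-time $\phi$-approximation algorithm for any factor $\phi$. Both statements hold even when all qualities and all requesters' bids equal $1$.
\end{myTheo}
\begin{proof}
NP-hardness follows from Lemma \ref{lem:is} and Theorem \ref{theo:welfare}. Run a $\phi$-approximation algorithm on $\mathcal{I}(G,k)$. Its solution has social welfare at least $1/\phi>0$ on a Yes-Instance, and at most $0$ on a No-Instance. If the algorithm takes polynomial time, testing whether this welfare is positive decides Independent Set in polynomial time.
\end{proof}

\subsection{Supplement: Bounded and Uniform Instances}

The task $\tau^*$ has a large threshold and is offered by every worker. To see that neither property is essential, we start from a different problem and let edges be the workers.

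\begin{myDef}[Cubic Subgraph Problem]
Given a simple graph $G=(V,E)$, decide whether there is a nonempty set $F\subseteq E$ such that every vertex meets exactly $0$ or $3$ edges of $F$.
\end{myDef}

The NP-completeness of this problem is due to Chv\'atal (see \cite{GJ79}), and the degree bound below is due to Stewart.

\begin{myLemma}[\cite{Stewart97}]\label{lem:cubic}
The Cubic Subgraph problem is NP-complete on graphs of maximum degree at most $4$.
\end{myLemma}

\begin{myTheo}\label{theo:uniform}
Consider MELON-SWM instances with $n$ tasks and unit qualities in which every worker offers two tasks and bids $2n$, and every task has threshold $3$, has bid $3n+1$, and is offered by at most four workers. Deciding whether $\OPT>0$ on these instances is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, they admit no polynomial-time $\phi$-approximation algorithm for any $\phi$.
\end{myTheo}
\begin{proof}
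Let $G$ have $n$ vertices and maximum degree at most $4$. Make each vertex a task, and each edge a worker who offers its two ends, with the stated bids and thresholds.

Suppose that a feasible solution selects $F\subseteq E$ and covers $T\subseteq V$. Every vertex of $T$ meets at least three edges of $F$, so $s=2|F|-3|T|$ is a non-negative integer. It is $0$ exactly when each vertex of $T$ meets three edges of $F$ and all other vertices meet none. The social welfare is
\[
(3n+1)|T|-2n|F|=|T|-ns.
\]
Since $|T|\leq n$, this is positive if and only if $s=0$ and $T\neq\emptyset$. Such a solution exists if and only if $G$ has a cubic subgraph. Lemma \ref{lem:cubic} gives the first claim, and the second follows as in Theorem \ref{theo:main}.
\end{proof}

Because $2<2\ln 4<3$, the threshold $3$ is realized by $\beta_j=1/4$. Thus the problem is strongly NP-hard whether the input lists qualities and thresholds or the parameters $\theta_{i,j}$ and $\beta_j$.

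\section{Conclusion}\label{sec:conc}
The NP-hardness and inapproximability of the MELON-SWM problem follow from identity (\ref{eq:identity}) and the NP-completeness of Independent Set, with no appeal to the PCP theorem. A second counting argument shows that they persist with unit qualities, uniform bids, two tasks per worker, at most four workers per task, and a single constant accuracy requirement.

\appendices
\section{Proof of Observation \ref{obs:encoding}}
\begin{proof}
Take $\beta=(1+\frac{1}{2Q})^{-Q^2}$, which is computable in time polynomial in $Q$. Since $t-t^2/2<\ln(1+t)<t$ for $t>0$, we have $Q-\frac14<2\ln(1/\beta)<Q$. The left side of (\ref{eq:con}) is an integer, so it is at least $2\ln(1/\beta)$ exactly when it is at least $Q$.
\end{proof}

\end{document}
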